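# Sharp Lower Bounds for the Weighted, Relaxed Gradient-Based Iterative Algorithm with Variable Weights and Bounded Steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** The weighted, relaxed gradient-based iterative (WRGI) algorithm attaches one weight to each of $s$ coupled conjugate and transpose Sylvester matrix equations. With the best fixed weights, it reduces the error by a factor $q\in(0,1)$ within $\lceil \frac K2\ln\frac1q\rceil$ steps, where $K$ is the square of the optimally weighted condition number. This paper determines how much can be gained by changing the nonnegative weights at every step, provided that each weighted normal operator has norm at most $\omega<2$. On every uniquely solvable system, every preassigned schedule needs at least $\frac{2-\omega}{\omega}\frac{1-q}{1+q}K$ steps for the worst initial error. If the weights may depend on the initial error, the bound is divided by $\pi/2$ for square systems and by $(2+o(1))\ln s$ in general. Without conjugate terms, these factors become $4/\pi$ and $(1+o(1))\ln s$. Examples with many equations show that all these constants are best possible, for every $\omega<2$ and every $q$. At the stability limit $\omega=2$, the bound for preassigned schedules drops to $(\frac12\arccos q+o(1))\sqrt K$, and two equations suffice to attain it.

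**Keywords:** coupled conjugate and transpose Sylvester matrix equations; gradient-based iterative algorithm; variable weights; lower bound; Kaczmarz method; Grothendieck inequality

**MSC:** 15A24; 65F10; 65F45

## 1. Introduction

Coupled linear matrix equations arise in control theory and signal processing. Large instances are often solved by iterations that need only products with the coefficient matrices. Ding and Chen [1] introduced the gradient-based iterative algorithm for coupled Sylvester equations, and Huang and Ma [2,3] studied relaxed versions for equations with conjugated or transposed unknowns. Wu, Huang, Cui and Long [4] considered the general system

$$\sum_{j=1}^{l}\left(A_{ij}X_jB_{ij}+C_{ij}\overline{X_j}D_{ij}+E_{ij}X_j^TF_{ij}+G_{ij}X_j^HH_{ij}\right)=M_i,\qquad i=1,\dots,s. \tag{1}$$

Their WRGI algorithm gives the $i$th equation a weight $\alpha_i$. For given weights, they obtained the convergence factor $(\kappa^2-1)/(\kappa^2+1)$, where $\kappa$ is a weighted condition number [4, Theorem 4].

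The weights in [4] stay fixed during the iteration. Changing them adds no matrix products to the update, so it is natural to ask how far this can improve the algorithm. For ordinary linear systems, variable weights are used in block-iterative projection methods [5]. They include the randomized Kaczmarz method [6], its optimally sampled version [7], greedy row selection [8] and block methods with adaptive step sizes [9]. Fixed successive sweeps are compared with simultaneous corrections in [10]. Recently, Peng and Yin [11] showed that two-block gradient descent can be accelerated by its step sizes alone under an orthogonality assumption.

These works analyze particular rules. Oracle lower bounds such as [12] cover all rules, but they concern specially constructed hard systems. We are not aware of an earlier sharp bound that holds for each individual system and for all rules of choosing the weights.

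Let $K$ be the least squared condition number obtainable by weighting. Suppose that the weights are nonnegative and that the weighted normal operator of each step has norm at most $\omega$. We count the steps needed to reduce the worst initial error by a factor $q$. The contributions are as follows.

- For $\omega<2$, every preassigned schedule needs at least $\frac{2-\omega}{\omega}\frac{1-q}{1+q}K$ steps on every uniquely solvable system (1). Full knowledge of the initial error divides this bound by at most the following factor.

| | All systems (1) | Systems without $\overline{X_j}$ and $X_j^H$ |
|---|---|---|
| Square | $\pi/2$ | $4/\pi$ |
| Possibly overdetermined | $(2+o(1))\ln s$ | $(1+o(1))\ln s$ |

- We construct systems that approach each of these five bounds, for every $\omega\in(0,2)$ and $q\in(0,1)$. They have one unknown column, and their number of equations grows as the bound is approached. In particular, the factor $\ln(1/q)$ required by fixed weights can disappear on suitable systems.
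- For $\omega=2$ we prove lower bounds of order $\sqrt K$, or $\sqrt{K/\ln s}$ for adaptive weights on overdetermined systems. The bound for preassigned schedules is attained up to $2+o(1)$ steps.

The lower bounds adapt known ideas from other areas. For orthogonal projections, the energy estimate in Lemma 4 is Gao's quantum union bound [13] in the form of O'Donnell and Venkateswaran [14]. The angle estimate in the same lemma, and Example 3, follow the analysis of Grover's search [15,16]. The constants $\pi/2$ and $4/\pi$, and the use of spherical averages to approach them, come from the little Grothendieck inequality and Nesterov's theorem [17,18]. The logarithmic rounding bound goes back to Nemirovski, Roos and Terlaky [19]; see also [20]. What we add is their combination into a bound for every system, and the constructions showing that this combination loses nothing over the whole iteration, even for square systems.

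Section 2 collects notation and two auxiliary results. Section 3 defines the algorithm with variable weights and proves the lower bounds. Section 4 gives the matching examples, and Section 5 concludes.

## 2. Preliminaries

We use the following notation.

- $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the operator norm, and $\|y\|_1=\sum_i|y_i|$.
- $\mathcal X$ is the space of tuples $X=(X_1,\dots,X_l)$, with $\langle X,Y\rangle=\operatorname{Re}\sum_j\operatorname{tr}(X_j^HY_j)$.
- $\mathcal L_i(X)$ is the left side of the $i$th equation in (1), $\mathcal L_i^*$ is the adjoint of $\mathcal L_i$, and $\mathcal L=(\mathcal L_1,\dots,\mathcal L_s)$.
- $S(w)=\sum_i w_i\mathcal L_i^*\mathcal L_i$ is the weighted normal operator, for $w\in[0,\infty)^s$.
- $\mathbf e_i$ is the $i$th standard basis vector.

Throughout, (1) has a unique solution $X^\star$, and no $\mathcal L_i$ is zero. Thus $\mathcal L$ is injective. We put

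$$K=\min\left\{\frac{\lambda_{\max}(S(w))}{\lambda_{\min}(S(w))}:\ w\ge0,\ S(w)\text{ nonsingular}\right\}.$$

**Definition 1.** *System (1) is* square *if the numbers of scalar equations and scalar unknowns agree, so that $\mathcal L$ is bijective. It is* conjugate-free *if all $C_{ij}$ and $G_{ij}$ vanish.*

We treat two classes together. The case $\mathbb F=\mathbb R$, $\nu=1$ refers to all systems (1). The case $\mathbb F=\mathbb C$, $\nu=2$ refers to conjugate-free systems. In either case the $\mathcal L_i$ are $\mathbb F$-linear, and traces of operators are taken over $\mathbb F$. Define

$$\Gamma_\square=\begin{cases}\pi/2,&\nu=1,\\ 4/\pi,&\nu=2,\end{cases}\qquad\qquad \Gamma_s=1+2\sqrt{\frac{\ln s}{\nu}}+\frac{2\ln s}{\nu}.$$

The symbol $\Gamma$ may be read as $\Gamma_s$ for any system, and also as $\Gamma_\square$ for a square system.

The first lemma is standard. We include the proof because the constants matter.

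**Lemma 1.** *Let $\xi$ be a standard Gaussian vector over $\mathbb F$, with $\mathbb E|\xi_j|^2=1$. Let $P_1,\dots,P_s$ be $\mathbb F$-linear maps with $\|P_i\|=1$. Then*

$$\mathbb E\|P_i\xi\|\ge\mathbb E|\xi_1|=\Gamma_\square^{-1/2},\qquad \mathbb E\max_i\|P_i\xi\|^2\le\Gamma_s .$$

**Proof.** By the singular value decomposition, $\|P_i\xi\|^2$ is distributed as a convex combination of the $|\xi_j|^2$. Concavity of the square root gives the first inequality.

For $0<z<1$, convexity gives $\mathbb E\exp(\nu z\|P_i\xi\|^2/2)\le(1-z)^{-\nu/2}$. Summing over $i$ and applying Jensen's inequality, we get

$$\mathbb E\max_i\|P_i\xi\|^2\le\frac{2\ln s}{\nu z}-\frac{\ln(1-z)}z\le\frac{2\ln s}{\nu z}+1+\frac z{2(1-z)}.$$

For $s>1$, take $z=2h/(1+2h)$ with $h=\sqrt{(\ln s)/\nu}$. The case $s=1$ is immediate. □

**Definition 2.** *Let $0<\gamma<1$. A finite set $\mathcal U$ of unit vectors in $\mathbb F^d$ is a* $\gamma$-cover *if $\max_{u\in\mathcal U}|u^Hx|\ge\gamma\|x\|$ for all $x\in\mathbb F^d$.*

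**Lemma 2** ([21])**.** *Fix $0<\varphi<\pi/2$. As $D\to\infty$, the unit sphere of $\mathbb R^D$ can be covered by $(\sin\varphi)^{-D(1+o(1))}$ caps of angular radius $\varphi$. Consequently, for fixed $\gamma$, the space $\mathbb F^d$ has a $\gamma$-cover with at most $(1-\gamma^2)^{-\nu d(1+o(1))/2}$ elements.*

## 3. The WRGI Algorithm with Variable Weights and Its Lower Bounds

The $j$th component of $\mathcal L_i^*(Z)$ is

$$A_{ij}^HZB_{ij}^H+C_{ij}^T\overline ZD_{ij}^T+\overline{F_{ij}}Z^T\overline{E_{ij}}+H_{ij}Z^HG_{ij}.$$

Hence the recursion (36) of [4] is the case $w_i(k)=\mu\alpha_i/4$ of the following algorithm.

**Algorithm 1 (WRGI with variable weights).** Given $X(0)$, for $k=1,2,\dots$ choose $w(k)\in[0,\infty)^s$ and compute

$$X(k)=X(k-1)+\sum_{i=1}^sw_i(k)\,\mathcal L_i^*\big(M_i-\mathcal L_i(X(k-1))\big).$$

The error $e_k=X(k)-X^\star$ satisfies $e_k=(I-S(w(k)))e_{k-1}$. For $0<\omega\le2$, let

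$$\mathcal W_\omega=\{w\ge0:\ \|S(w)\|_2\le\omega\}.$$

This set is compact and convex, and

$$\max_{w\in\mathcal W_\omega}\lambda_{\min}(S(w))=\omega/K. \tag{2}$$

The set $\mathcal W_2$ consists of the steps that cannot increase the error. It contains every step allowed by [4, Theorem 3], since the real representation identifies $\mathcal L$ with a restriction of the matrix $R$ used there.

**Definition 3.** *Fix $\omega$ and $0<q<1$. A* schedule *is a finite sequence in $\mathcal W_\omega$.*

- *$k_{\rm pre}$ is the least $k$ for which one schedule of length $k$ gives $\|e_k\|\le q\|e_0\|$ for all $e_0$.*
- *$k_{\rm ad}$ is the least $k$ such that, for each $e_0$, some schedule of length $k$ gives $\|e_k\|\le q\|e_0\|$.*

A lower bound on $k_{\rm ad}$ applies to every rule for choosing weights in $\mathcal W_\omega$, whatever information it uses. The cost of choosing the weights is not counted.

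For comparison, the best fixed weights in $\mathcal W_2$ give $\|I-S(w)\|_2=\frac{K-1}{K+1}\le e^{-2/K}$. The number of steps they need therefore satisfies

$$k_{\rm fix}\le\left\lceil\frac K2\ln\frac1q\right\rceil. \tag{3}$$

We write

$$\chi=\frac{2-\omega}\omega,\qquad t(q)=\frac{1-q}{1+q}.$$

The first task is to find one error on which all admissible weights act weakly.

**Lemma 3.** *Let $\mathcal W\subset[0,\infty)^s$ be nonempty, compact and convex, and let $\lambda_*=\max_{w\in\mathcal W}\lambda_{\min}(S(w))$.*

*(i) There is a positive semidefinite operator $Q$ on $\mathcal X$ with $\operatorname{tr}Q=1$ and $\operatorname{tr}(QS(w))\le\lambda_*$ for all $w\in\mathcal W$.*

*(ii) There is a unit vector $x\in\mathcal X$ with $\langle x,S(w)x\rangle\le\Gamma\lambda_*$ for all $w\in\mathcal W$.*

**Proof.** We have $\lambda_{\min}(S(w))=\min_Q\operatorname{tr}(QS(w))$, where $Q$ runs over the positive semidefinite operators of trace one. The minimax theorem for bilinear functions on compact convex sets gives (i).

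Put $d_i=\|\mathcal L_iQ^{1/2}\|$, so that $\sum_iw_id_i^2\le\lambda_*$ on $\mathcal W$. For (ii), it suffices to find $x\ne0$ with

$$\|\mathcal L_ix\|^2\le\Gamma d_i^2\|x\|^2\qquad(i=1,\dots,s). \tag{4}$$

Let $y=Q^{1/2}\xi$, with $\xi$ as in Lemma 1. Then $\mathbb E\|y\|^2=1$. Almost surely $y\ne0$, and $\mathcal L_iy=0$ whenever $d_i=0$. By Lemma 1,

$$\mathbb E\max_{i:\,d_i>0}\frac{\|\mathcal L_iy\|^2}{d_i^2}\le\Gamma_s\,\mathbb E\|y\|^2.$$

So some realization of $y$ satisfies (4) with $\Gamma=\Gamma_s$.

Now let the system be square, and write $\mathcal L^{-1}(Z_1,\dots,Z_s)=\sum_i\mathcal J_iZ_i$. The set $\mathcal K=\{x:\|\mathcal L_ix\|\le d_i\text{ for all }i\}$ is compact. Since $\mathcal L$ is onto,

$$\max_{x\in\mathcal K}\langle y,x\rangle=\sum_id_i\|\mathcal J_i^*y\|.$$

Using $\sum_i\mathcal J_i\mathcal L_i=I$, the Cauchy–Schwarz inequality, Lemma 1 and $\mathbb E\|y\|\le1$, we obtain

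$$1=\sum_i\operatorname{tr}(Q^{1/2}\mathcal J_i\mathcal L_iQ^{1/2})\le\sum_id_i\|\mathcal J_i^*Q^{1/2}\|\le\Gamma_\square^{1/2}\,\mathbb E\sum_id_i\|\mathcal J_i^*y\|\le\Gamma_\square^{1/2}\max_{x\in\mathcal K}\|x\|.$$

Thus a longest vector in $\mathcal K$ satisfies (4) with $\Gamma=\Gamma_\square$. □

The iteration may move the error away from this vector, into directions that are easy to remove. The next lemma limits the resulting gain.

**Lemma 4.** *Let $x$ be a unit vector in a real inner product space. Let $S_1,\dots,S_k$ be positive semidefinite, with $\|S_j\|_2\le\omega\le2$ and $\langle x,S_jx\rangle\le\lambda$. If $\|(I-S_k)\cdots(I-S_1)x\|\le q<1$, then*

*(i) $k\lambda\ge(2-\omega)\,t(q)$;*

*(ii) $k\arccos(1-\lambda)\ge\arccos q$, provided that $\lambda\le2$.*

**Proof.** Put $e_0=x$, $e_j=(I-S_j)e_{j-1}$ and $r=\|e_k\|$. Since $S_j^2\preceq\omega S_j$,

$$(2-\omega)\sum_j\langle e_{j-1},S_je_{j-1}\rangle\le\sum_j\left(\|e_{j-1}\|^2-\|e_j\|^2\right)=1-r^2.$$

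On the other hand, the Cauchy–Schwarz inequality gives

$$1-r\le\langle x,e_0-e_k\rangle=\sum_j\langle x,S_je_{j-1}\rangle\le\Big(k\lambda\sum_j\langle e_{j-1},S_je_{j-1}\rangle\Big)^{1/2}.$$

Hence $(2-\omega)(1-r)^2\le k\lambda(1-r^2)$. Since $r\le q$ and $t$ is decreasing, (i) follows.

For (ii), define $\psi_j,\phi_j\in[0,\pi]$ by $\cos\psi_j=\langle x,e_j\rangle$ and $\cos\phi_j=\langle x,(I-S_j)x\rangle$. The vectors $(I-S_j)x$ and $e_{j-1}$ have norm at most one. Their components orthogonal to $x$ therefore have norms at most $\sin\phi_j$ and $\sin\psi_{j-1}$. Thus

$$\cos\psi_j=\langle(I-S_j)x,e_{j-1}\rangle\ge\cos(\phi_j+\psi_{j-1}),$$

and so $\psi_j\le\psi_{j-1}+\phi_j$. Finally, $\psi_0=0$, $\phi_j\le\arccos(1-\lambda)$ and $\psi_k\ge\arccos q$. □

**Theorem 1.** *Let $0<\omega<2$ and $0<q<1$. Every uniquely solvable system (1) satisfies*

$$k_{\rm pre}\ge\chi\,t(q)\,K,\qquad k_{\rm ad}\ge\chi\,t(q)\,\frac K\Gamma .$$

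**Proof.** Apply Lemma 3 to $\mathcal W_\omega$, for which $\lambda_*=\omega/K$ by (2). For $k_{\rm ad}$, start from the vector in Lemma 3(ii) and use Lemma 4(i) with $\lambda=\Gamma\omega/K$.

For $k_{\rm pre}$, let $\Pi=(I-S(w(k)))\cdots(I-S(w(1)))$ satisfy $\|\Pi\|_2\le q$. Work in the space of $\mathbb F$-linear operators on $\mathcal X$, with the real Frobenius inner product. There $Q^{1/2}$ is a unit vector, and $\|\Pi Q^{1/2}\|\le q$. Left multiplication by $S(w(j))$ is positive semidefinite with norm at most $\omega$. Its quadratic form at $Q^{1/2}$ equals $\operatorname{tr}(QS(w(j)))\le\omega/K$. Lemma 4(i) applies with $\lambda=\omega/K$. □

**Theorem 2.** *Let $\omega=2$ and $0<q<1$. Every uniquely solvable system (1) satisfies*

$$k_{\rm pre}\ge\frac{\arccos q}{2\arcsin\sqrt{1/K}},\qquad\text{and, if }K\ge\Gamma,\qquad k_{\rm ad}\ge\frac{\arccos q}{2\arcsin\sqrt{\Gamma/K}}.$$

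**Proof.** Repeat the preceding proof with Lemma 4(ii), and use $\arccos(1-2z)=2\arcsin\sqrt z$ for $0\le z\le1$. □

Combining Theorem 1 with (3) gives a comparison that is independent of the coefficients, their sizes and the number of equations.

**Corollary 1.** *For every uniquely solvable square system (1) and $0<\omega<2$,*

$$k_{\rm fix}\le\frac{\pi\ln(1/q)}{4\chi\,t(q)}\,k_{\rm ad}+1.$$

*In particular, $k_{\rm fix}\le1.64\,k_{\rm ad}+1$ when $\omega=1$ and $q=1/2$.*

The same lemmas limit every row selection rule for the Kaczmarz method on a square system.

**Corollary 2.** *Let a nonsingular real matrix have unit rows $a_1^T,\dots,a_n^T$. Let $\lambda_*$ be the maximum of $\lambda_{\min}(\sum_ip_ia_ia_i^T)$ over probability vectors $p$. There is an initial error for which every sequence of Kaczmarz projections needs at least $2t(q)/(\pi\lambda_*)$ steps to reduce the error by the factor $q$.*

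**Proof.** The proof of Lemma 3 applies to the real maps $\mathcal L_ix=a_i^Tx$, with $\mathcal W$ the probability simplex and $\Gamma=\pi/2$. The projections correspond to the vertices of $\mathcal W$. Apply Lemma 4(i) with $\omega=1$. □

Random sampling with the optimal $p$ already gives $\mathbb E\|e_k\|^2\le(1-\lambda_*)^k\|e_0\|^2$ [7]. At fixed $q$ and for the worst initial error, no selection rule improves on it by more than a constant factor.

**Remark 1.** A bound valid for every system requires some restriction on the steps. The single equation $\operatorname{diag}(1,K^{-1/2})X=M$ is solved exactly by the two successive weights $1$ and $K$.

## 4. Examples Attaining the Bounds

In this section we show that the constants in Theorem 1 cannot be improved.

**Theorem 3.** *Let $0<\omega<2$, $0<q<1$ and $\varepsilon_0>0$. Each of the classes $\mathbb F=\mathbb R$ and $\mathbb F=\mathbb C$ contains the following uniquely solvable systems, with $K$ arbitrarily large:*

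*(i) square systems with $k_{\rm pre}\le(1+\varepsilon_0)\chi\,t(q)K$;*

*(ii) square systems with $k_{\rm ad}\le(1+\varepsilon_0)\chi\,t(q)K/\Gamma_\square$;*

*(iii) for every sufficiently large $s$, systems of $s$ equations with $k_{\rm ad}\le(1+\varepsilon_0)\chi\,t(q)K/\Gamma_s$.*

The idea is to store part of the error temporarily in one auxiliary coordinate. The norm of the original coordinates and the auxiliary coordinate then travel together along a semicircle from $(1,0)$ to $(q,0)$. Lemma 5 carries this out in continuous time, and Lemma 6 converts the motion into steps of Algorithm 1.

**Lemma 5.** *Let $\gamma,q\in(0,1)$ and $\varepsilon>0$. There are an integer $m$ and a finite set $\mathcal B\subset\mathbb F$, depending only on $\mathbb F,\gamma,q,\varepsilon$, with the following property. For every $d$, every $\gamma$-cover $\mathcal U$ of $\mathbb F^d$ and every $x\in\mathbb F^d$, there are $v_1,\dots,v_m\in\mathcal U\times\mathcal B$ and $\tau_1,\dots,\tau_m\ge0$ such that*

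$$\sum_j\tau_j\le\frac{t(q)}{\gamma^2}+\varepsilon,\qquad \left\|e^{-2\tau_mv_mv_m^H}\cdots e^{-2\tau_1v_1v_1^H}(x,0)\right\|\le(q+\varepsilon)\|x\|.$$

**Proof.** Assume $\|x\|=1$. Put $c=(1+q)/2$ and $b=(1-q)/2$, so that $b/c=t(q)$ and $c-b=q$. For $0\le j\le m$, let

$$r_j=c+b\cos\frac{j\pi}m,\qquad z_j=b\sin\frac{j\pi}m.$$

Consecutive points $(r_j,z_j)$ are at distance $\ell=2b\sin\frac\pi{2m}$. With $\Delta_j=r_{j-1}-r_j=\ell\sin\frac{(2j-1)\pi}{2m}$, we have

$$\frac{\ell^2}{2b}\le\Delta_j\le\ell,\qquad\sum_j\Delta_j=2b,\qquad r_j^2+z_j^2=2cr_j-q. \tag{5}$$

Choose $0<\gamma_1<\gamma$ with $t(q)/\gamma_1^2\le t(q)/\gamma^2+\varepsilon/2$. Then take $m$ so large that

$$\ell\le2q\gamma_1(\gamma-\gamma_1),\qquad\ell\le q\gamma_1^2,\qquad\frac{m\ell^2}{cq\gamma_1^4}\le\frac\varepsilon2. \tag{6}$$

*The path.* Starting from $x_0=x$, we construct $x_j$ with $\|x_j\|=r_j$. Choose a unimodular multiple $u_j$ of an element of $\mathcal U$ such that $u_j^Hx_{j-1}$ is real and at least $\gamma r_{j-1}$. Since $r_{j-1}\ge q$, for $h\ge0$ we have

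$$\|x_{j-1}-hu_j\|\le r_{j-1}-\gamma h+\frac{h^2}{2q}.$$

By (6), the right side is at most $r_j$ at $h=\Delta_j/\gamma_1$. By continuity and the triangle inequality, there is $h_j\in[\Delta_j,\Delta_j/\gamma_1]$ for which $x_j=x_{j-1}-h_ju_j$ has norm $r_j$. Put

$$y_j=(x_j,z_j),\qquad v_j=\frac{y_{j-1}-y_j}{h_j}=(u_j,\beta_j).$$

Then $y_0=(x,0)$, $\|y_m\|=q$, and $|\beta_j|\le\ell/\Delta_j\le2b/\ell$.

*The time.* The number $v_j^Hy_j$ is real. Expanding $\|y_j+h_jv_j\|^2$ and using (5) gives

$$2h_jv_j^Hy_j=2c\Delta_j-\|y_{j-1}-y_j\|^2\ge2\Delta_j(c-\sigma_j),\qquad\text{where }\ \sigma_j=\frac{h_j^2+\ell^2}{2\Delta_j}.$$

By (5) and (6), $\sigma_j\le b+\ell/(2\gamma_1^2)\le c-q/2$ and $\Delta_j\sigma_j\le\ell^2/\gamma_1^2$. In particular, $v_j^Hy_j>0$.

The solution of $\dot y=-2v_jv_j^Hy$ starting at $y_{j-1}$ has the form $y_{j-1}-h(\tau)v_j$, with $h(\tau)$ real. While $h\le h_j$, we have $\dot h=2v_j^Hy\ge2v_j^Hy_j$. So the solution reaches $y_j$ after a time

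$$\tau_j\le\frac{h_j^2}{2\Delta_j(c-\sigma_j)}\le\frac{\Delta_j}{2\gamma_1^2}\left(\frac1c+\frac{2\sigma_j}{cq}\right)\le\frac{\Delta_j}{2c\gamma_1^2}+\frac{\ell^2}{cq\gamma_1^4}.$$

Summing gives the required bound on $\sum_j\tau_j$.

*Rounding.* Multiplying $v_j$ by a unimodular scalar does not change $v_jv_j^H$. We may therefore assume $u_j\in\mathcal U$, with $\beta_j$ in the disc $\{\beta\in\mathbb F:|\beta|\le2b/\ell\}$. Let $\mathcal B$ be a finite $\varepsilon'$-net of this disc, and round each $\beta_j$ to $\mathcal B$.

All factors are contractions, and $\|e^{-P}-e^{-P'}\|_2\le\|P-P'\|_2$ for positive semidefinite $P,P'$. Hence the product changes by at most $4(1+2b/\ell)\varepsilon'\sum_j\tau_j$. This is at most $\varepsilon$ for an $\varepsilon'$ independent of $d$, $\mathcal U$ and $x$. □

For the next lemma, let $\mathcal F\oplus\mathcal G$ be an orthogonal sum of finite-dimensional spaces over $\mathbb F$. Consider finitely many vectors

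$$a_i=f_i+\theta g_i,\qquad f_i\in\mathcal F,\quad g_i\in\mathcal G\qquad(i\in J),$$

where $\theta>0$ is small. Given a partition $J=J_1\cup\dots\cup J_p$ and weights $w_i>0$, one *sweep* is

$$\Pi_\theta=(I-S_p)\cdots(I-S_1),\qquad S_j=\sum_{i\in J_j}w_ia_ia_i^H.$$

**Lemma 6.** *Suppose that $\|\Pi_\theta\|_2\le1$ for small $\theta$, and that the linear relations among the $f_i$, $i\in J$, are exactly the multiples of one vector $y\ne0$. Put*

$$v=\sum_{i\in J}y_ig_i,\qquad z_j=\sum_{i\in J_j}y_if_i,\qquad\varrho=\sum_{i\in J}\frac{|y_i|^2}{w_i}+\sum_{j>j'}z_j^Hz_{j'}.$$

*If $\varrho\ne0$, then as $\theta\to0$, uniformly for $x\in\mathcal G$ and bounded $N\theta^2$,*

$$\Pi_\theta^Nx=\exp\left(-N\theta^2vv^H/\varrho\right)x+O(\theta)\|x\|.$$

**Proof.** Let $\Phi=\Phi_0+\theta\Phi_1$ have columns $a_i=f_i+\theta g_i$. Let $\Lambda_\theta$ be $\operatorname{diag}(1/w_i)$ plus the strictly block lower triangular part of $\Phi^H\Phi$. Forward substitution gives

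$$\Pi_\theta=I-\Phi\Lambda_\theta^{-1}\Phi^H.$$

Since $\mathcal F\perp\mathcal G$, we have $\Lambda_\theta=\Lambda_0+O(\theta^2)$. Also $\varrho=y^H\Lambda_0y$ and $\Phi y=\theta v$.

For $x\in\mathcal G$, put $c(x)=v^Hx/\varrho$. The vector $c(x)\Lambda_0y-\Phi_1^Hx$ is orthogonal to $y$, which spans $\ker\Phi_0$. Hence it equals $\Phi_0^Hh(x)$ for a linear map $h:\mathcal G\to\mathcal F$.

Set $\Psi x=x+\theta h(x)$. Then $\Phi^H\Psi x=\theta c(x)\Lambda_0y$. Therefore, for $\|x\|\le1$,

$$\Pi_\theta\Psi x=\Psi x-\theta^2c(x)v+O(\theta^3)=\Psi\left(I-\theta^2vv^H/\varrho\right)x+O(\theta^3).$$

The powers of $\Pi_\theta$ are contractions, and the first $N$ powers of $I-\theta^2vv^H/\varrho$ are uniformly bounded. So the error after $N$ sweeps is $O(N\theta^3)=O(\theta)$. Finally, $\Psi x=x+O(\theta)$ and $(I-\theta^2vv^H/\varrho)^N=\exp(-N\theta^2vv^H/\varrho)+O(\theta^2)$. □

We now describe the setting shared by the two main examples. Vectors $a_1,\dots,a_s$ spanning $\mathbb F^n$ define a system (1) with one unknown $X\in\mathbb C^{n\times1}$. For $\mathbb F=\mathbb C$, take $\mathcal L_i(X)=a_i^HX$. For $\mathbb F=\mathbb R$, take

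$$\mathcal L_i(X)=\tfrac12(a_i+\mathbf e_i)^TX+\tfrac12(a_i-\mathbf e_i)^T\overline X,$$

where $\mathbf e_i=0$ for $i>n$. Any consistent right side may be used. The solution is unique, and the system is square when $s=n$.

In both cases $S(w)$ acts on $\mathbb F^n$ as $\sum_iw_ia_ia_i^H$. For $\mathbb F=\mathbb R$ it also acts on the imaginary part of $X$, as $\operatorname{diag}(w_1,\dots,w_n)$. This additional direct summand cannot decrease $K$.

Let $\mathcal G=\mathbb F^d\times\mathbb F$. Fix $\tau_*,\delta>0$ and a finite spanning set $\mathcal V\subset\mathcal G\setminus\{0\}$ whose elements $(u,\beta)$ satisfy $\|u\|\le1$. Each example will have $\mathbb F^n=\mathcal F\oplus\mathcal G$ and, for all small $\theta$, the following two properties.

**(P1)** A schedule of length independent of $\theta$ has an error operator within $\delta$, in operator norm, of the orthogonal projector onto $\mathcal G$.

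**(P2)** For each $v\in\mathcal V$ and $0\le\tau\le\tau_*$, a schedule of length at most $\chi\tau\theta^{-2}$ maps every $x\in\mathcal G$ to within $\delta\|x\|$ of $e^{-2\tau vv^H}x$.

In both examples $a_i=f_i+\theta g_i$, where the $f_i$ span $\mathcal F$ and $\|f_i\|\le1+\eta$ for a small $\eta\in(0,1)$. Every step has total weight

$$\omega'=\omega/(1+2\eta)^2,$$

so it belongs to $\mathcal W_\omega$ for small $\theta$.

Property (P1) then follows from equal weights. At $\theta=0$, the corresponding $S(w)$ has kernel $\mathcal G$ and norm below $2$. A fixed power of $I-S(w)$ is thus within $\delta/2$ of the projector, and continuity in $\theta$ applies.

For (P2), it suffices to give, for each $v\in\mathcal V$, a sweep as in Lemma 6 with

$$p\varrho=Y^2\varrho',\qquad0<Y\le1,\qquad\varrho'\text{ sufficiently close to }\chi/2. \tag{7}$$

Indeed, $N=\lfloor\chi\tau Y^2/(p\theta^2)\rfloor$ sweeps take at most $\chi\tau\theta^{-2}$ steps. They act on $\mathcal G$ as $\exp(-\chi\tau vv^H/\varrho')+O(\theta)$. The closeness needed in (7) depends only on $\omega,\delta,\tau_*$ and $\mathcal V$.

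**Example 1 (overdetermined systems).** Let $\mathcal F$ be spanned by a unit vector $f$, and take the $2|\mathcal V|$ vectors $f\pm\theta v$, $v\in\mathcal V$.

For a given $v$, use $f+\theta v$ and then $f-\theta v$, each with weight $\omega'$. Lemma 6 applies with $p=2$ and $y=(\frac12,-\frac12)$, and it gives $2\varrho=1/\omega'-1/2$. This tends to $\chi/2$ as $\eta\to0$, so (7) holds with $Y=1$.

For any weights, $f^HS(w)f=\sum_iw_i$. The compression of $S(w)$ to $\mathbb F^d\times\{0\}$ has trace at most $\theta^2\sum_iw_i$. Hence

$$K\ge d\,\theta^{-2}. \tag{8}$$

**Example 2 (square systems).** A square system cannot contain a separate pair of equations of the above form for every $v$. Instead, we force the direction $v$ by omitting suitable equations from the sweep.

Fix $0<\varepsilon<1/2$. Let $c_d$ be the mean modulus of the first coordinate on the unit sphere of $\mathbb F^d$. Polar coordinates for a standard Gaussian vector $\xi\in\mathbb F^d$ give $c_d=\mathbb E|\xi_1|/\mathbb E\|\xi\|$. Therefore

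$$c_1=1,\qquad dc_d^2\to1/\Gamma_\square\quad(d\to\infty). \tag{9}$$

*The system.* We build a matrix $U$ with $d+1$ columns in three stages.

1. Partition the unit sphere of $\mathbb F^d$ into finitely many Borel sets of diameter at most $\varepsilon c_d$. Let $\pi_j$ be their normalized measures, and choose a point $b_j$ in each. Take the rows $(1-2\varepsilon)c_d^{-1}\pi_j(b_j^H,0)$. At this stage, $\|Uv\|_1\le(1-2\varepsilon)(1+\varepsilon)<1$ for all $v\in\mathcal V$.
2. For each $v\in\mathcal V$, append $d$ rows whose common kernel is $\mathbb Fv$. Make all these rows so small that $\|Uv\|_1\le1$ still holds on $\mathcal V$. Since $\mathcal V$ contains two independent vectors, $U$ is now injective.
3. Replace each row $r$ by the $p$ rows $\zeta^jr/p$, $j=1,\dots,p$. For $\mathbb F=\mathbb R$, take $p=2$ and $\zeta=-1$. For $\mathbb F=\mathbb C$, take a large odd $p$ and $\zeta=-e^{\mathrm i\pi/p}$. In both cases $\zeta$ is a primitive $p$th root of unity, and $\|Uv\|_1$ is unchanged.

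Let $s$ be the number of rows. Let $\mathcal F\subset\mathbb F^s$ be the orthogonal complement of the range of $U$, and let $P$ be the orthogonal projector onto $\mathcal F$. By the third stage, the unit vector $f=s^{-1/2}(1,\dots,1)^T$ lies in $\mathcal F$. Define

$$f_i=f+\eta P\mathbf e_i,\qquad g_i=(U^HU)^{-1}U^H\mathbf e_i,\qquad a_i=f_i+\theta g_i\in\mathcal F\oplus\mathcal G.$$

The matrix with columns $f_i$ is $\sqrt s\,ff^H+\eta P$. Its range is $\mathcal F$, and its kernel is the range of $U$. The matrix $\Phi$ with columns $a_i$ therefore satisfies

$$\Phi Ux=\theta x\qquad(x\in\mathcal G). \tag{10}$$

Any vector in $\ker\Phi$ lies in the range of $U$, so (10) shows that $\Phi$ is injective. Since $\dim(\mathcal F\oplus\mathcal G)=s$, the system is square.

*The condition number.* A nonsingular $S(w)$ requires all $w_i>0$. As $f^Ha_i\ge1$, we have $\lambda_{\max}(S(w))\ge\sum_iw_i$. By (10),

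$$x^HS(w)^{-1}x=\theta^{-2}\sum_i\frac{|(Ux)_i|^2}{w_i}\qquad(x\in\mathcal G).$$

Let $U_i'$ consist of the first $d$ entries of the $i$th row of $U$. Then $\sum_i\|U_i'\|\ge(1-2\varepsilon)/c_d$. Averaging over an orthonormal basis of $\mathbb F^d\times\{0\}$ and using the Cauchy–Schwarz inequality gives

$$K\ge\inf_{w>0}\frac1{d\theta^2}\Big(\sum_iw_i\Big)\Big(\sum_i\frac{\|U_i'\|^2}{w_i}\Big)\ge\frac{(1-2\varepsilon)^2}{dc_d^2\,\theta^2}. \tag{11}$$

*The sweeps.* Given $v\in\mathcal V$, put $y=Uv$ and $Y=\|y\|_1\in(0,1]$. Let $J$ be the support of $y$.

A relation among the $f_i$, $i\in J$, is a vector $Uv'$ vanishing outside $J$. The rows appended for $v$ in the second stage give indices outside $J$, so they force $v'\in\mathbb Fv$. Thus the relations are exactly the multiples of $y$. Moreover, $\sum_iy_ig_i=v$.

For $j=1,\dots,p$, let

$$J_j=\{i\in J:\ -\pi/p\le\arg(\zeta^{-j}y_i)<\pi/p\}.$$

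These sets partition $J$. The symmetry from the third stage gives

$$\sum_{i\in J_j}|y_i|=\frac Yp,\qquad\sum_{i\in J_j}y_i=\zeta^j\sigma\frac Yp,$$

where $\sigma=1$ for $\mathbb F=\mathbb R$, and $\cos(\pi/p)\le|\sigma|\le1$ for $\mathbb F=\mathbb C$.

Take $w_i=\omega'p|y_i|/Y$, so that every step has total weight $\omega'$. In the notation of Lemma 6,

$$\sum_{i\in J}\frac{|y_i|^2}{w_i}=\frac{Y^2}{p\omega'},\qquad\Big\|z_j-\zeta^j\sigma\frac Ypf\Big\|\le\eta\frac Yp.$$

Since $\sum_{1\le j'<j\le p}\zeta^{j'-j}=-p/(1-\zeta)$, it follows that

$$\left|\frac{p\varrho}{Y^2}-\left(\frac1{\omega'}-\frac{|\sigma|^2}{1-\zeta}\right)\right|\le2p\eta.$$

Choose first $p$ large, if $\mathbb F=\mathbb C$, and then $\eta$ small. This makes $p\varrho/Y^2$ as close as required to $1/\omega-1/2=\chi/2$, for all $v\in\mathcal V$. So (7) holds.

**Proof of Theorem 3.** Fix $0<\varepsilon<q/2$ and $0<\gamma<1$. Apply Lemma 5 with $q-2\varepsilon$ in place of $q$, obtaining $m$ and $\mathcal B$. Put

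$$\tau_*=\gamma^{-2}\,t(q-2\varepsilon)+2\varepsilon,\qquad\delta=\frac{\varepsilon}{m+3}.$$

Choose $v_0=(0,\beta_0)$ with $\beta_0>0$ and $e^{-2\varepsilon\beta_0^2}\le\delta$. For a $\gamma$-cover $\mathcal U$ of $\mathbb F^d$, let $\mathcal V=(\mathcal U\times\mathcal B)\cup\{v_0\}$. This set spans $\mathcal G$, so either example can be built from it.

Let $\|e_0\|\le1$, and let $x$ be the component of $e_0$ in $\mathbb F^d$. Run the schedule of (P1), followed by that of (P2) for $v_0$ and $\tau=\varepsilon$. The error is then within $3\delta$ of $(x,0)$.

Next, use (P2) for the $m$ motions that Lemma 5 assigns to $x$. All schedules are contractions, and the exact motions are contractions preserving $\mathcal G$. The approximation errors therefore add, and the final error is at most $q-\varepsilon+(m+3)\delta=q$. Hence

$$k_{\rm ad}\le\chi\tau_*\theta^{-2}+O(1)\qquad(\theta\to0). \tag{12}$$

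If $d=1$, linearity shows that the motions chosen for $x=1$ work for every $x$. In that case (12) also holds for $k_{\rm pre}$.

For Example 2, (11) and (12) give

$$\limsup_{\theta\to0}\frac{k_{\rm ad}}K\le\frac{\chi\tau_*\,dc_d^2}{(1-2\varepsilon)^2},$$

and the same bound holds for $k_{\rm pre}$ when $d=1$. Take $\varepsilon$ close to $0$ and $\gamma$ close to $1$. By (9), the choice $d=1$ proves (i), and a large $d$ proves (ii).

For (iii), use Example 1 with

$$d=\left\lfloor\frac{2(1-\varepsilon)\ln s}{-\nu\ln(1-\gamma^2)}\right\rfloor.$$

By Lemma 2, we may take $|\mathcal U|\le s^{1-\varepsilon+o(1)}$. Since $\mathcal B$ does not depend on $d$, the example has at most $s$ equations for large $s$. Repeat equations until there are exactly $s$; this does not change the set of operators $S(w)$. By (8) and (12),

$$\limsup_{\theta\to0}\frac{\Gamma_s\,k_{\rm ad}}K\le\chi\big(t(q-2\varepsilon)+2\varepsilon\big)\frac{\Gamma_s}{\gamma^2d}.$$

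As $s\to\infty$, the last fraction tends to $-\ln(1-\gamma^2)/\big((1-\varepsilon)\gamma^2\big)$. This is arbitrarily close to $1$ for small $\varepsilon$ and $\gamma$, which proves (iii). In all three cases, $K\to\infty$ as $\theta\to0$. □

**Example 3 (the stability limit).** Let $\omega=2$ and $\vartheta=(\arccos q)/(4N)$ for an integer $N\ge1$. Consider

$$(\cos\vartheta)\,x_1+(\sin\vartheta)\,x_2=M_1,\qquad(\cos\vartheta)\,x_1-(\sin\vartheta)\,x_2=M_2.$$

The diagonal entries of any nonzero $S(w)$ have ratio $\cot^2\vartheta$, and $S(1,1)$ is diagonal. So $K=\cot^2\vartheta$.

The step $w=(1,0)$ is the orthogonal projector $P$ onto the kernel of the first equation. The steps $(0,2)$ and $(2,0)$ are reflections, and their product is a rotation through $4\vartheta$. Apply $P$, then $N$ such pairs, and then $P$ again. The error operator is $\cos(4N\vartheta)P=qP$. Together with Theorem 2, this gives

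$$\frac{\arccos q}{2\arcsin K^{-1/2}}\le k_{\rm pre}\le2N+2=\frac{\arccos q}{2\arctan K^{-1/2}}+2.$$

The two sides differ by $2+O(K^{-1/2})$. Fixed weights need at least $(1+o(1))\frac K2\ln\frac1q$ steps on the same system.

**Remark 2.** Some weights in these schedules are zero, whereas [4] requires positive weights. One may run the constructions with a slightly smaller $q$ and then perturb the finitely many steps. They then have positive weights and satisfy $\|S(w)\|_2<\omega$, and the leading constants are unchanged.

## 5. Concluding Remarks

For nonnegative weights and steps bounded by $\omega<2$, we have found the best constants in lower bounds for the WRGI algorithm that hold on every uniquely solvable system. At fixed $q$ and $\omega$, and for the worst initial error, optimal fixed weights are within a constant factor of every adaptive rule on a square system. Redundant equations allow a further gain of order $\ln s$, and no more. Conjugate terms raise the largest value of adaptivity in these bounds from $4/\pi$ to $\pi/2$ in the square case, and asymptotically from $\ln s$ to $2\ln s$ in general.

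We have not determined the best constants for a fixed number of equations when $\omega<2$, or the best adaptive constants when $\omega=2$. Methods with momentum or with negative weights are not covered.
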